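# Lossless Converse Lyapunov-Barrier Theorems and the Smoothness of the Disturbance Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse Lyapunov-barrier theorem of Meng, Li, Fitzsimmons and Liu for reach-avoid-stay specifications certifies a strictly smaller disturbance than the system tolerates. We determine for which disturbance sets this loss can be avoided. We consider $\dot x=f(x)+d$ in $\mathbb R^n$, $n\ge2$, with $d$ in a compact convex set $\mathcal D$. The specification is assumed to hold with clearance, meaning that it survives a small change of its sets. A certificate consists of a barrier function with nonvanishing gradient on its zero set, and a Lyapunov function on the compact region that the barrier encloses. For every $\alpha\in[0,1]$, we prove that all smooth systems satisfying such a specification have a certificate for the full set $\mathcal D$ with a $C^{1,\alpha}$ barrier if and only if $\mathcal D$ is a convex body with $C^{1,\alpha}$ boundary. Strict convexity is not needed. For $C^1$ barriers, existence extends to locally Lipschitz vector fields, while a single corner of $\mathcal D$ yields a quadratic counterexample. No disturbance set guarantees $C^2$ barriers. The existence proof is not constructive.

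## 1 Introduction

Converse theorems tell us when a search for a certificate can succeed. For robust asymptotic stability, a smooth Lyapunov function exists for the very disturbances under which the system is stable [1, 2]. Safety is usually certified by a barrier function, whose zero set is a hypersurface that solutions cannot cross [3, 4]. The robust converse theorems for smooth barrier functions [5, 6, 7] assume safety under some perturbation and spend part of that perturbation on smoothing.

Meng, Li, Fitzsimmons and Liu [8] brought the two theories together. If a reach-avoid-stay specification holds for disturbances $|d|\le\delta$, they obtain a smooth Lyapunov-barrier function for every $\delta'<\delta$. Their example $\dot x=-x+x^2+d$, $|d|\le1/4$, shows that the statement fails for $\delta'=\delta$ [8, Section 4]. In that example solutions can approach $1/2$ from the left and can escape from every point to its right. The Lyapunov inequality therefore cannot hold on an open neighborhood of the closed reachable set. The interval $[-1,1/2]$ is nevertheless invariant, and it has a smooth barrier function.

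This suggests asking for the Lyapunov inequality only on the closed region enclosed by the barrier. We call a converse theorem *lossless* if its certificate is valid for all the disturbances in its hypothesis. Lossless theorems are known for time-varying barrier functions [9], and for safe sets that are already given by a differentiable function [4, 10]. Those results do not produce a differentiable invariant hypersurface from safety alone.

The closest earlier results come from weak KAM theory, where a Hamilton–Jacobi inequality must also be smoothed with no margin. Fathi and Siconolfi constructed $C^1$ critical subsolutions [11, 12]. Bernard obtained $C^{1,1}$ subsolutions for Tonelli Hamiltonians and gave an example with no $C^2$ subsolution [13]; see [14] for discrete time. These Hamiltonians do not depend on the value of the unknown, whereas ours does. The Tonelli condition also corresponds to a disturbance set with a positively curved $C^2$ boundary. In control theory, Cannarsa and Frankowska [15] proved interior sphere and $C^{1,1}$ properties of finite-time attainable sets. We know of no earlier characterization of the disturbance sets for which a lossless theorem holds.

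This paper gives such a characterization for additive disturbances in a compact convex set $\mathcal D\subset\mathbb R^n$, $n\ge2$. All statements concern specifications satisfied with clearance (Definition 2) and barrier functions with nonvanishing gradient on their zero set (Definition 3).

- If $\mathcal D$ is of class $C^1$ and $f$ is locally Lipschitz, a lossless Lyapunov-barrier pair exists with a $C^1$ barrier. If $\mathcal D$ and $f$ are of class $C^{1,\alpha}$, $0<\alpha\le1$, so is the barrier.
- For every $\mathcal D$ that is not of class $C^{1,\alpha}$, we construct a smooth system with no lossless $C^{1,\alpha}$ barrier. For every $\mathcal D$, we construct one with no lossless $C^2$ barrier.
- For $\ell^p$ balls with $1<p<\infty$ and smooth systems, the optimal exponent is therefore $\alpha=\min\{p-1,1\}$. For boxes, even $C^1$ fails.

Section 2 sets up the problem. Section 3 proves the converse theorem, Section 4 gives the counterexamples and the characterization, and Section 5 concludes.

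**Notation.** The closed Euclidean unit ball is $\mathbb B$, the distance from $x$ to $A$ is $\|x\|_A$, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. For $0<\alpha\le1$, a map is $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder, and $C^{1,0}$ means $C^1$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Let $\mathcal D\subset\mathbb R^n$ be nonempty, compact and convex, with support function $\sigma(p)=\max_{d\in\mathcal D}p\cdot d$. Let $f$ be locally Lipschitz. We denote by $\mathcal S_{\mathcal D}$ the system
$$\dot x=f(x)+d,\qquad d(t)\in\mathcal D,$$
where $d$ is measurable, and by $\phi(t;x,d)$ its solutions. The setting of [8] is $\mathcal D=\delta\mathbb B$. A translation of $\mathcal D$ can be absorbed into $f$.

A set is *forward invariant* if all solutions starting in it exist and remain in it for $t\ge0$. We use two standard facts.

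- A compact set $K$ is forward invariant if and only if $f(x)+\mathcal D$ lies in the Bouligand tangent cone of $K$ at every $x\in K$ [16, Theorem 4.3.8].
- If all solutions from a compact set are forward complete, the set they reach during a compact time interval is compact [17, Section 7].

A *normal* of $\mathcal D$ at $d\in\mathcal D$ is a unit vector $\nu$ with $\nu\cdot d=\sigma(\nu)$.

**Definition 1 (Smoothness of the disturbance set).** The set $\mathcal D$ is of class $C^1=C^{1,0}$ if no point has two distinct normals. It is of class $C^{1,\alpha}$, $0<\alpha\le1$, if there is $C$ such that $|\nu-\hat\nu|\le C|d-\hat d|^\alpha$ whenever $\nu,\hat\nu$ are normals at $d,\hat d$.

A set of class $C^1$ has nonempty interior, and its normal is continuous on $\partial\mathcal D$. Flat faces are allowed.

### 2.1 Specifications and certificates

Throughout, the initial set $W$ is nonempty and compact, the unsafe set $U$ is closed, and the target set $\Omega$ is compact.

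**Definition 2 (Reach-avoid-stay with clearance).** As in [8], $\mathcal S_{\mathcal D}$ *satisfies* $(W,U,\Omega)$ if there is $T\ge0$ such that every solution from $W$ is forward complete, never meets $U$, and lies in $\Omega$ for $t\ge T$. It does so *with clearance* if, for some $r>0$, it satisfies $(W+r\mathbb B,\,U+r\mathbb B,\,\Omega_r)$, where $\Omega_r=\{x:x+r\mathbb B\subseteq\Omega\}$.

Clearance gives no margin in the disturbance. The scalar example of [8], with $W=[-1,-0.9]$ and $U=[0.6,\infty)$, has clearance for $\Omega=[-0.25,0.55]$. It is unsafe for every $\delta>1/4$.

**Definition 3 (Barrier function).** A $C^1$ function $B:\mathbb R^n\to\mathbb R$ is a *barrier function* for $(W,U)$ if $\mathcal C=\{B\ge0\}$ is compact, $B>0$ on $W$, $B<0$ on $U$, and
$$\nabla B(x)\ne0,\qquad \nabla B(x)\cdot(f(x)+d)\ge0\qquad\text{whenever }B(x)=0,\ d\in\mathcal D.\tag{1}$$

By the tangent cone criterion, $\mathcal C$ is forward invariant. The requirement $\nabla B\neq0$ is the usual one [4]. Without it the inequality in (1) does not imply invariance [6, Remark 8].

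**Definition 4 (Lyapunov-barrier pair).** A *Lyapunov-barrier pair* for $(W,U,\Omega)$ consists of a barrier function $B$ and a smooth $V:\mathbb R^n\to[0,\infty)$ such that $V>0$ on $\mathcal C\setminus\operatorname{int}\Omega$ and
$$\nabla V(x)\cdot(f(x)+d)\le-V(x)\qquad\text{for all }x\in\mathcal C,\ d\in\mathcal D.\tag{2}$$

## 3 Converse Lyapunov-Barrier Pairs for Disturbance Sets without Corners

**Theorem 5.** *Let $\alpha\in[0,1]$ and let $\mathcal D$ be of class $C^{1,\alpha}$. Suppose that $f$ is locally Lipschitz if $\alpha=0$, and $C^{1,\alpha}$ if $\alpha>0$. The following are equivalent.*

1. *$\mathcal S_{\mathcal D}$ satisfies $(W,U,\Omega)$ with clearance.*
2. *There is a Lyapunov-barrier pair for $(W,U,\Omega)$ with $B\in C^{1,\alpha}$.*

*Moreover, $B$ can be chosen so that $\nabla B\cdot(f+d)\ge-\kappa B$ on $\mathcal C$ for all $d\in\mathcal D$, with a constant $\kappa>0$.*

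The proof has two ingredients. The first expresses invariance as a Hamilton–Jacobi inequality. The second smooths a solution of that inequality without relaxing it.

Write $\xi=(x,z)\in Z=\mathbb R^n\times[-2,2]$. Given $\lambda\in[0,1]$ and quantities $a_0,a_1$, put
$$\bar a=(1-\lambda)a_0+\lambda a_1,\qquad\theta=\lambda(1-\lambda).$$
We consider continuous functions $H:Z\times\mathbb R^n\to\mathbb R$ with the following properties.

**(H1)** $H$ is convex in $p$, and there is $\Lambda>0$ such that $H(\xi,p)\le0$ implies $|p|\le\Lambda$.

**(H2)** There are $c,C>0$ and $m\in\mathcal K_\infty$, with $m(t)$ a constant multiple of $t^{1+1/\alpha}$ if $\alpha>0$, such that
$$H(\xi,\bar p)\le\overline{H(\xi_i,p_i)}+C|\xi-\bar\xi|+\theta\Big[C(\ell^{1+\alpha}+\ell t)-m\big((ct-C\ell)_+\big)\Big]$$
for all $\xi,\xi_0,\xi_1\in Z$, $p_0,p_1\in\Lambda\mathbb B$ and $\lambda\in[0,1]$. Here $\ell=|\xi_1-\xi_0|$ and $t=|p_1-p_0|$.

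A *subsolution* is a Lipschitz function $u:\mathbb R^n\to[-2,2]$ with $H(x,u(x),\nabla u(x))\le0$ almost everywhere.

**Lemma 6.** *Let $\mathcal D$ and $f$ be as in Theorem 5, with $0\in\operatorname{int}\mathcal D$ and $f$ compactly supported. Let $A$ be nonempty, compact and forward invariant. There is an $H$ satisfying (H1), (H2) and*
$$H(x,0,0)>0,\qquad H(x,0,p)\ge2\big(f(x)\cdot p+\sigma(p)\big).\tag{3}$$
*It has a subsolution $u$ such that $|u|\le1$, $u<0$ on $\operatorname{int}A$, and $\|x\|_A\le Cu(x)_+$ whenever $u(x)<1$.*

**Proposition 7.** *Let $H$ satisfy (H1) and (H2), and let $u$ be a subsolution with $|u|\le1$. For every $\eta\in(0,1)$ there is a subsolution $v\in C^{1,\alpha}$ with $|v-u|\le\eta$.*

These are proved in Appendices A and B. The idea of Proposition 7 is to take two envelopes inside a thin band around $u$. The smallest subsolution in the band is semiconvex, with a suitable modulus. The largest subsolution in the band with that same semiconvexity is then also semiconcave.

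**Proof of Theorem 5.** Assume statement 2. For small $r$, the invariant set $\mathcal C$ contains $W+r\mathbb B$ and misses $U+r\mathbb B$. For small $c>0$, the compact set $\{x\in\mathcal C:V(x)\le c\}$ lies in $\operatorname{int}\Omega$, and hence in $\Omega_r$ for small $r$. By (2), $V\le e^{-t}\max_{\mathcal C}V$ along solutions from $\mathcal C$. Statement 1 follows.

Now assume statement 1, with $r$ and $T$ as in Definition 2. Translate $\mathcal D$ so that $0\in\operatorname{int}\mathcal D$. Let $A$ be the closure of the set reachable from $W+r\mathbb B$. It is compact, misses $U$, and contains $W$ in its interior. Cut off $f$ outside a neighborhood of $A$, so that it has compact support. By continuous dependence, $A$ is forward invariant and solutions from $A$ lie in $\Omega_r$ for $t\ge T$.

Choose an open set $O\supset A$, disjoint from $U$, on which $f$ is unchanged and from which all solutions lie in $\Omega_r+\frac r2\mathbb B$ during $[T,T+1]$. Let $K\subset O$ be a compact neighborhood of $A$.

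*Construction of $B$.* Take $H$ and $u$ from Lemma 6, take $v$ from Proposition 7, and put $B=-v$. For small $\eta$ we have $B>0$ on $W$ and
$$\mathcal C\subseteq\{u\le\eta\}\subseteq A+C\eta\mathbb B\subseteq K.$$
The inequality $H(x,v,\nabla v)\le0$ holds everywhere by continuity. By (3), $\nabla v\ne0$ where $v=0$. By (3) and (H2) with $\lambda=0$,
$$2\big(f\cdot\nabla v+\sigma(\nabla v)\big)\le H(x,0,\nabla v)\le C|v|.$$
This gives (1) and the last assertion of the theorem.

*Construction of $V$.* Let $\zeta$ be the distance to $\Omega_r+\frac r2\mathbb B$, and define
$$V_0(x)=\sup_{d(\cdot)}\ \sup_{0\le t\le T}e^t\zeta(\phi(t;x,d)).$$
This function is Lipschitz, and $V_0\ge r/2$ outside $\operatorname{int}\Omega$. The choice of $O$ gives $V_0(\phi(s;x,d))\le e^{-s}V_0(x)$ for $x\in O$ and $0\le s\le1$. Hence $\nabla V_0\cdot(f+d)\le-V_0$ for all $d\in\mathcal D$, almost everywhere in $O$.

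Put $\varepsilon=r/8$. Mollification gives a smooth $V_1$ with $|V_1-V_0|\le\varepsilon$ and $\nabla V_1\cdot(f+d)\le-(V_1-\varepsilon)$ on $K$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. Then $\chi'\ge0$ and $s\chi'(s)\ge\chi(s)$. Thus $V=\chi(V_1-\varepsilon)$ satisfies (2) and is positive outside $\operatorname{int}\Omega$. ∎

**Remark 8.** Lemma 6 uses a time-to-impact function, as in [5, 7]. The proof of Proposition 7 draws on two known ideas. Alvarez, Lasry and Lions [18] showed that convex envelopes can preserve differential inequalities. Convex envelopes also inherit one-sided smoothness [19], a fact used in [20] to prove Ilmanen's insertion lemma. Here the envelope is taken inside the class of subsolutions. Unlike the argument of [13], this requires no Hamiltonian flow, so $H$ need not be differentiable in $p$. That is why $\mathcal D$ may have flat faces.

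**Remark 9.** The control systems of [8, Section 5] are closed by Lipschitz feedback, so their closed loops are locally Lipschitz. When such a loop satisfies its specification with clearance, Theorem 5 with $\alpha=0$ gives a pair for the original bound $\delta$.

## 4 Counterexamples for General Disturbance Sets

**Theorem 10.** *Let $n\ge2$. In each case below there are a vector field $f$ and a specification $(W,U,\Omega)$, with $\Omega\cap U=\emptyset$, that $\mathcal S_{\mathcal D}$ satisfies with clearance and that have the stated property.*

1. *If $\mathcal D$ is not of class $C^1$: $f$ is a quadratic polynomial and there is no barrier function.*
2. *If $0<\alpha\le1$ and $\mathcal D$ is not of class $C^{1,\alpha}$: $f$ is smooth and there is no $C^{1,\alpha}$ barrier function.*
3. *For arbitrary $\mathcal D$: $f$ is smooth and there is no $C^2$ barrier function.*

We write $x=(x_1,x_2,x')$ with $x'\in\mathbb R^{n-2}$. Each example has a compact forward invariant set $A$ with $W\subset\operatorname{int}A$, $A\subset\operatorname{int}\Omega$ and $\Omega\cap U=\emptyset$. This gives clearance, with $T=0$.

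Parts 2 and 3 use a *cell*, a piece of vector field that makes every barrier copy the bending of $\partial\mathcal D$ at one point. Failure of class $C^{1,\alpha}$ need not be visible at any single point, so infinitely many cells will be glued together.

To define a cell, assume that $\mathcal D$ is of class $C^1$ and has diameter at most $1$. A *frame* is a pair $(w,L)$, where $w\in\partial\mathcal D$ and $L$ is an orthogonal matrix whose second row is the normal at $w$. The set $\mathcal D'=L(\mathcal D-w)$ contains $0$ and lies in $\mathbb B\cap\{d_2\le0\}$. Define
$$S(p)=\max_{d\in\mathcal D'}(pd_1+d_2),\qquad P(s)=\max\{p\ge0:S(p)\le sp\}.$$

The function $S$ is convex and nonnegative, with $S(0)=0$. The ratio $S(p)/p$ is strictly increasing for $p>0$. Otherwise $S$ would be linear on some $[0,p]$, and a maximizer for $p/2$ would have two normals. In particular $S(p)/p>0$. Since the frames form a compact set, this ratio has, for each $p>0$, a positive lower bound independent of the frame.

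Hence there is $s_*>0$ such that, for every frame, $P:(-\infty,s_*]\to[0,1]$ is well defined, continuous, nondecreasing, and zero for $s\le0$. Moreover $P(s)\to0$ as $s\to0$, uniformly in the frame.

Fix a smooth $k\ge0$ supported in $[-\frac12,\frac12]$ with $k(0)=1$. For $0<a\le s_*$ and $0<r\le\frac12$, put
$$g(s)=-\int_0^s\mathbf 1_{[0,r]}(t)\,P\big(a\sin(\pi t/r)\big)\,dt,\qquad\Delta=-g(r),\qquad\gamma(y)=y_2-g(y_1).$$
Then $g$ is $C^1$ and $0\le\Delta\le r$. The cell consists of the smooth vector field
$$F(y)=\Big(-a\sin\frac{\pi y_1}r,\ \ a\,k\Big(\frac{y_1}r+1\Big)y_2^2+a\,k\Big(\frac{y_1}r-2\Big)(y_2+\Delta)^2,\ \ -y'\Big)$$
and the region $R=[-r,2r]\times[-1,1]\times\{|y'|\le1\}$.

The two quadratic terms are copies of the semistable example of [8]. They force the barrier to have height at least $0$ on the left and at most $-\Delta$ on the right. In between, only the steepest admissible descent connects these heights. This last mechanism is the one in Bernard's pendulum example [13, Appendix A].

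**Lemma 11.**

*(a) We have $\nabla\gamma\cdot(F+d)\le0$ on $\{\gamma=0\}$ for all $d\in\mathcal D'$.*

*(b) Let a system agree on $R$ with $\dot y=F(y)+d$, $d\in\mathcal D'$. Let $\mathcal C$ be a closed forward invariant set that contains $[-r,0]\times\{-1\}\times\{0\}$ and misses $R\cap\{y_2=1\}$. Then $\mathcal C$ contains $[-r,0]\times\{0\}\times\{0\}$. It contains no point $(y_1,y_2,0)$ with $0\le y_1\le r$ and $g(y_1)<y_2\le1$.*

**Proof.** (a) On $\{\gamma=0\}$ we have $F_2=0$. For $0<y_1<r$, put $s=a\sin(\pi y_1/r)$. The expression is then at most $S(P(s))-sP(s)\le0$. For other $y_1$ it equals $d_2\le0$.

(b) Start at $(-r+\varepsilon,-1,0)$ with $d=0$. Then $y_1$ increases toward $0$, while $y_2$ is negative and nondecreasing. As $\varepsilon\to0$, the time spent near $y_1=-r$ tends to infinity, and there $\dot y_2\ge ay_2^2/2$. The solution therefore passes any given $y_1\in(-r,0)$ at a height tending to $0$. Since $\mathcal C$ is closed, the first claim follows.

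For the second claim, start at such a point $y$ and choose $\varepsilon>0$ with $2r\varepsilon<\gamma(y)$. For $0\le y_1\le3r/2$ we have $F_2=0$ and $-g'(y_1)=P(s)$, where $s=a\sin(\pi y_1/r)$. With $p=P(s)+\varepsilon$ we have $S(p)>sp$. A maximizer $d$ for $S(p)$ therefore gives
$$\frac{d}{dt}(\gamma+\varepsilon y_1)=\dot y_2+p\dot y_1>0.$$
Since $\dot y_2=d_2\le0$, it also gives $\dot y_1>0$.

Both strict inequalities persist for nearby $y_1$ with the same $d$. By compactness, a piecewise constant disturbance steers the solution to $y_1=3r/2$ in finite time while keeping $\gamma>0$. The solution stays in $R$, because $\dot y_2\le0$, $y_2>-\Delta$ and $|d'|\le1$.

Now set $d=0$. Then $y_1$ increases toward $2r$, and $y_2+\Delta>0$ grows until $y_2=1$. So the starting point is not in $\mathcal C$. ∎

**Proof of Theorem 10.** *Part 1.* Some point of $\mathcal D$ has two linearly independent normals. Indeed, if the two normals given by the hypothesis are $\pm\nu$, then $\mathcal D$ lies in a hyperplane, and we take a point maximizing a direction orthogonal to $\nu$. After a translation of $\mathcal D$ and a linear change of coordinates,
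$$0\in\mathcal D\subseteq A:=[-1,0]^2\times[-1,1]^{n-2}.$$

Take
$$f(x)=(x_1^2,x_2^2,-x'),\qquad W=\{(-\tfrac12,-\tfrac12,0)\},\qquad\Omega=[-2,2]^n,\qquad U=\mathbb R^n\setminus(-3,3)^n.$$
The box $A$ is forward invariant. Suppose that $B$ is a barrier function, and consider $d=0$. The solution from $W$ tends to $0$, so $0\in\mathcal C$. Solutions with $x_1>0$ or $x_2>0$ reach $U$, so $\mathcal C\subseteq\{x_1\le0,\ x_2\le0\}$. Hence $B(0)=0$. But $\nabla B(0)\ne0$ makes the tangent cone of $\mathcal C$ at $0$ a half-space, a contradiction.

For parts 2 and 3 we may now assume that $\mathcal D$ is of class $C^1$ and, after scaling, has diameter at most $1$.

*Step 1: choice of frames.* In part 2 there are points $w^i,\hat w^i$ with normals $\nu^i,\hat\nu^i$ such that $\delta_i=|w^i-\hat w^i|>0$ and $|\nu^i-\hat\nu^i|/\delta_i^\alpha\to\infty$. Then $\delta_i\to0$, and so $|\nu^i-\hat\nu^i|\to0$. For large $i$, the vector $\hat\nu^i$ is a positive multiple of $\nu^i+p_i\tau^i$, where $\tau^i\perp\nu^i$ is a unit vector and $p_i\ge|\nu^i-\hat\nu^i|$. Choose a frame at $w^i$ with first row $\tau^i$. In that frame,
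$$S(p_i)=(\hat w^i-w^i)\cdot(\nu^i+p_i\tau^i)\le p_i\delta_i.$$
Consequently
$$P(\delta_i)\ge p_i,\qquad p_i/\delta_i^\alpha\to\infty.\tag{4}$$

In part 3, use a constant sequence of frames at a point of $\mathcal D$ farthest from some fixed point of $\mathcal D$. Then $\mathcal D'\subseteq-e_2+\mathbb B$. Hence $S(p)\le p^2/2$ and
$$P(s)\ge2s\qquad(0\le s\le s_*).\tag{5}$$

In both cases, pass to a convergent subsequence of frames. Translate and rotate so that the limit is $(0,I)$. In particular, $0\in\mathcal D\subseteq\mathbb B\cap\{d_2\le0\}$.

*Step 2: gluing the cells.* Put
$$W=-e_2+\tfrac12\mathbb B,\qquad U=\{x_2\ge\tfrac34\},\qquad\Omega=4\mathbb B\cap\{x_2\le\tfrac12\}.$$
For $j\ge1$ let $r_j=4^{-j}/10$ and $o_j=10r_je_1$. Choose smooth functions of one variable as follows.

- The function $\chi_j$ equals $1$ on $[6r_j,14r_j]$ and is supported in $[5r_j,15r_j]$. These supports are disjoint.
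- The function $E$ takes values in $[0,1]$ and vanishes exactly on $\{0\}\cup\bigcup_j[7r_j,13r_j]$. Let $E_j>0$ be its minimum on $T_j=[5r_j,6r_j]\cup[14r_j,15r_j]$.
- The function $\vartheta\ge0$ vanishes on $(-\infty,\frac32]$, and $\vartheta(2)=4$.

For a cell with frame $(w,L)$ and parameters $a$ and $r=r_j$, use the coordinates $y=L(x-o_j)$ and set
$$f_j(x)=-w+L^{\top}F(y),\qquad\beta_j(x)=\gamma(y).$$
In these coordinates, $\dot x\in f_j(x)+\mathcal D$ becomes $\dot y\in F(y)+\mathcal D'$.

Let $f_0(x)=(0,0,-x')$. As $(a,w,L)\to(0,0,I)$ with $j$ fixed, $f_j\to f_0$ in $C^\infty$ and $\beta_j\to x_2$ in $C^1$ on compact sets. So there is $a_j\in(0,s_*]$ such that the following hold for $a=a_j$ and all frames close enough to $(0,I)$.

(i) On $(j+4)\mathbb B$, the $C^j$ norm of $\chi_j(x_1)(f_j-f_0)$ and the $C^1$ norm of $\chi_j(x_1)(\beta_j-x_2)$ are at most $\eta_j=2^{-j}E_j/6$.

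(ii) The region $\{y\in R\}$ lies in $\{7r_j\le x_1\le13r_j,\ x_2\ge-\frac32\}$. Its segment $[-r_j,0]\times\{-1\}\times\{0\}$ lies in $W$, and its face $y_2=1$ lies in $U$.

For cell $j$, take such a frame from the sequence in Step 1. In part 2, take its index $i$ so large that
$$\delta_i\le a_j/2,\qquad p_i\ge j\,s_j^\alpha,\qquad\text{where }s_j=r_j\delta_i/a_j.\tag{6}$$
This is possible by (4). Define
$$f=f_0+\big(\vartheta(-x_1)-\vartheta(x_1)\big)e_1+\big(\vartheta(-x_2)-E(x_1)\big)e_2+\sum_j\chi_j(x_1)(f_j-f_0),$$
$$\beta=x_2+\sum_j\chi_j(x_1)(\beta_j-x_2).$$
By (i), $f$ is smooth and $\beta$ is $C^1$. By (ii), $f=f_j$ on the region of cell $j$.

*Step 3: the specification holds with clearance.* Let
$$Q=\{|x_1|\le2,\ |x_2|\le2,\ |x'|\le2\},\qquad A=Q\cap\{\beta\le0\}.$$
On $Q$ we have $|\beta-x_2|\le\frac14$ and $\partial_2\beta>0$. Thus $W\subset\operatorname{int}A$ and $A\subset\operatorname{int}\Omega$. The face $x_2=2$ misses $A$. On the faces $x_1=\pm2$, $x_2=-2$ and $|x'|=2$, every $f+d$ points strictly inward.

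On $Q\cap\{\beta=0\}$ we have $\nabla\beta\cdot(f+d)\le0$, as three cases show.

- If $6r_j<x_1<14r_j$, then $\beta=\beta_j$ and $f=f_j-Ee_2$. Use Lemma 11(a) and $\partial_2\beta>0$.
- If $x_1\in T_j$, then $|f+d|\le5$, and (i) bounds the expression by $-E_j+6\eta_j<0$.
- Otherwise $\nabla\beta=e_2$, and the expression equals $-E+d_2\le0$.

At each point of $A$, the vector $f+d-\varepsilon e_2$ therefore points strictly inward for all active constraints when $\varepsilon>0$ is small. Tangent cones are closed, so $f+d$ is tangent to $A$. Hence $A$ is forward invariant.

*Step 4: the obstruction.* Let $B$ be a barrier function, and let $B_j$ be $B$ written in the coordinates of cell $j$. Lemma 11(b) gives
$$B_j(-s,0,0)\ge0,\qquad B_j(s,g_j(s),0)\le0\qquad(0\le s\le r_j).\tag{7}$$
In particular $B_j(0)=0$. Since $F(0)=0$, condition (1) says that $-\nabla B_j(0)$ is a positive multiple of a normal of $\mathcal D'$ at $0$. Hence $\nabla B_j(0)=-c_je_2$. Compactness of $\{B=0\}$ gives $\inf_jc_j>0$.

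In part 2, suppose that $B\in C^{1,\alpha}$. Taylor's formula, (7) and $|g_j(s)|\le s$ give
$$|g_j(s)|\le Cs^{1+\alpha}\qquad(0\le s\le r_j),$$
with $C$ independent of $j$. On the other hand, $s_j\le r_j/2$, and for $t\in[s_j/2,s_j]$ we have $a_j\sin(\pi t/r_j)\ge2a_jt/r_j\ge\delta_i$. By (4) and (6),
$$|g_j(s_j)|\ge\tfrac12p_is_j\ge\tfrac j2s_j^{1+\alpha}.$$
This is a contradiction for large $j$.

In part 3, suppose that $B\in C^2$. The first inequality in (7) gives $\partial_1^2B_1(0)\ge0$. Since $g_1(s)=o(s)$, the second gives
$$c_1|g_1(s)|+\tfrac12\partial_1^2B_1(0)s^2\le o(s^2)\qquad(s\downarrow0).$$
But (5) gives $|g_1(s)|\ge2a_1s^2/r_1$ for $0\le s\le r_1/2$, a contradiction. ∎

Theorems 5 and 10 together give the characterization.

**Corollary 12.** *Let $n\ge2$ and $\alpha\in[0,1]$. For a nonempty compact convex set $\mathcal D\subset\mathbb R^n$, the following are equivalent.*

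1. *$\mathcal D$ is of class $C^{1,\alpha}$.*
2. *For every smooth $f$, every specification that $\mathcal S_{\mathcal D}$ satisfies with clearance has a Lyapunov-barrier pair with $B\in C^{1,\alpha}$.*

*Statement 2 with $C^2$ in place of $C^{1,\alpha}$ is false for every $\mathcal D$.*

**Example 13.** Let $\mathcal D$ be an $\ell^p$ ball centered at $0$. For $1<p<\infty$, its normal at $d$ is proportional to $(|d_i|^{p-1}\operatorname{sgn}d_i)_i$. Thus statement 2 of Corollary 12 holds exactly for $\alpha\le\min\{p-1,1\}$. For $p=1$ and $p=\infty$ it fails even for $\alpha=0$.

**Example 14.** Suppose that $f\in C^{1,1}$ and that a specification holds with clearance for the box $[-\delta,\delta]^n$. There may be no barrier function for this box. For $0<\varepsilon<\delta$, however, the box contains
$$\mathcal D_\varepsilon=[-\delta+\varepsilon,\delta-\varepsilon]^n+\varepsilon\mathbb B,$$
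whose normal is $\varepsilon^{-1}$-Lipschitz. Theorem 5 gives a pair for $\mathcal D_\varepsilon$ with $B\in C^{1,1}$. It suffices to round the edges and corners, and each coordinate of the disturbance keeps its full range $[-\delta,\delta]$.

## 5 Conclusions

For specifications with clearance, with the Lyapunov inequality imposed on the closed safe region, the loss of disturbance margin in [8] can be removed for all locally Lipschitz systems in dimension $n\ge2$ exactly when the disturbance set is of class $C^1$. For smooth systems, the Hölder regularity that can be guaranteed for a nondegenerate barrier equals that of the disturbance set, up to $C^{1,1}$. Regularity $C^2$ can never be guaranteed.

The disturbances considered here are additive and independent of the state, and the existence proof gives no algorithm. The counterexamples concern a single barrier function. They leave open whether polytopic disturbance sets admit lossless certificates built from finitely many differentiable pieces.

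## References

[1] Y. Lin, E. D. Sontag, Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.* 34, 1996.

[2] A. R. Teel, L. Praly. A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.* 5, 2000.

[3] S. Prajna, A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. *Hybrid Systems: Computation and Control*, 2004.

[4] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, P. Tabuada. Control barrier functions: theory and applications. *European Control Conference*, 2019.

[5] S. Ratschan. Converse theorems for safety and barrier certificates. arXiv:1701.03948.

[6] J. Liu. Converse barrier functions via Lyapunov functions. arXiv:2007.11086.

[7] M. Maghenem, M. Ghanbarpour. A converse robust-safety theorem for differential inclusions. arXiv:2208.11364.

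[8] Y. Meng, Y. Li, M. Fitzsimmons, J. Liu. Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications. arXiv:2009.04432.

[9] M. Maghenem, R. G. Sanfelice. On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions. arXiv:2201.13107.

[10] P. Mestres, J. Cortés. Converse theorems for certificates of safety and stability. arXiv:2406.14823.

[11] A. Fathi, A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Invent. Math.* 155, 2004.

[12] A. Fathi, A. Siconolfi. PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians. *Calc. Var. Partial Differential Equations* 22, 2005.

[13] P. Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. *Ann. Sci. École Norm. Sup.* 40, 2007.

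[14] P. Bernard, M. Zavidovique. Regularization of subsolutions in discrete weak KAM theory. arXiv:1203.2969.

[15] P. Cannarsa, H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. *ESAIM Control Optim. Calc. Var.* 12, 2006.

[16] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[17] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[18] O. Alvarez, J.-M. Lasry, P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 1997.

[19] B. Kirchheim, J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris Sér. I* 333, 2001.

[20] A. Fathi, M. Zavidovique. Ilmanen's lemma on insertion of $C^{1,1}$ functions. arXiv:1007.3463.

## Appendix A: Proof of Lemma 6

Fix $\rho>0$ with $2\rho\mathbb B\subseteq\mathcal D$. For $|b|\le\rho$, let $N_b(q)=\sigma(q)+b\cdot q$. This is the support function of $\mathcal D+b$, and $N_b(q)\ge\rho|q|$.

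**Claim 15.** *For each $\Lambda'>0$ there is $m\in\mathcal K_\infty$, a constant multiple of $t^{1+1/\alpha}$ if $\alpha>0$, such that*
$$\overline{N_b(q_i)^2}-N_b(\bar q)^2\ge\theta\,m(|q_1-q_0|)\tag{8}$$
*for all $|b|\le\rho$, $q_0,q_1\in\Lambda'\mathbb B$ and $\lambda\in[0,1]$.*

**Proof.** This is the usual duality between smoothness and convexity. Let $j$ be the gauge of $\mathcal D+b$. The convex conjugate of $N_b^2/2$ is $G=j^2/2$. For $v\ne0$,
$$\nabla G(v)=\frac{j(v)\,\nu}{\nu\cdot\hat v},\qquad\hat v=\frac v{j(v)},$$
where $\nu$ is the normal of $\mathcal D+b$ at $\hat v$, and $\nu\cdot\hat v\ge\rho$. This map is positively homogeneous of degree one. On each bounded set it therefore has a modulus of continuity $\mu\in\mathcal K_\infty$ independent of $b$, with $\mu(s)=Cs^\alpha$ if $\alpha>0$. Choose $\mu$ with $\mu(1)\ge\Lambda'$, valid within distance $1$ of all subgradients of the functions $N_b^2/2$ on $\Lambda'\mathbb B$.

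Let $q,q'\in\Lambda'\mathbb B$, and let $v$ be a subgradient of $N_b^2/2$ at $q$, so that $q=\nabla G(v)$. For $|w|\le1$,
$$\tfrac12N_b(q')^2\ge q'\cdot(v+w)-G(v+w)\ge\tfrac12N_b(q)^2+v\cdot(q'-q)+w\cdot(q'-q)-|w|\mu(|w|).$$
Take $w$ in the direction of $q'-q$, with $\mu(|w|)=|q'-q|/2$. Apply the result with $q=(q_0+q_1)/2$ and $q'=q_0,q_1$, and add. At $\lambda=\frac12$, the left side of (8) is then at least $\frac12m(|q_1-q_0|)$, where $m(t)=t\mu^{-1}(t/4)$. That side is concave in $\lambda$ and vanishes at $0$ and $1$, which proves (8). ∎

**The Hamiltonian.** Choose a smooth compactly supported vector field $X$ with $|X-f|\le\rho$, and let $\Phi_t$ be its flow. For $\xi=(x,z)\in Z$, put
$$J(\xi)=D\Phi_z(x)^{-\top},\qquad b(\xi)=(f-X)(\Phi_z(x)),$$
$$H(\xi,p)=N_{b(\xi)}\big(J(\xi)p\big)^2+2X(x)\cdot p+1-z^2.$$
The matrices $J$ and $J^{-1}$ are bounded, so (H1) holds. At $z=0$, the inequality $N^2+1\ge2N$ gives (3).

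We verify (H2). For bounded $p$, $H$ is Lipschitz in $\xi$, so we may take $\xi=\bar\xi$. Each of the coefficients $a=J,\ b,\ X,\ z^2$ is bounded and Lipschitz on $Z$, and satisfies
$$\big|\overline{a(\xi_i)}-a(\bar\xi)\big|\le C\theta\ell^{1+\alpha}.$$
For any bilinear product we also have
$$\overline{a_ip_i}-\bar a\,\bar p=\theta(a_1-a_0)(p_1-p_0).$$

Write $\epsilon=\theta(\ell^{1+\alpha}+\ell t)$, $q_i=J(\xi_i)p_i$ and $N=N_{b(\bar\xi)}$. The $q_i$ are uniformly bounded, and
$$|\bar q-J(\bar\xi)\bar p|\le C\epsilon,\qquad ct-C\ell\le|q_1-q_0|\le C\big(t+\min\{\ell,1\}\big).$$
Expanding the square gives
$$N_{b(\xi_i)}(q_i)^2\ge N(q_i)^2+2\big(b(\xi_i)-b(\bar\xi)\big)\cdot N(q_i)q_i.$$
The map $q\mapsto N(q)q$ is Lipschitz on bounded sets. By the two averaging rules, the average of the last term is at least $-C\epsilon$. Claim 15 now yields
$$\overline{N_{b(\xi_i)}(q_i)^2}\ge N\big(J(\bar\xi)\bar p\big)^2+\theta\,m\big((ct-C\ell)_+\big)-C\epsilon.$$
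The average of $2X\cdot p+1-z^2$ differs from its value at $(\bar\xi,\bar p)$ by at most $C\epsilon$. This proves (H2).

**The subsolution.** Define
$$\tau(x)=\inf\{t\in\mathbb R:\Phi_t(x)\in A\}\in[-\infty,\infty],$$
and let $u$ be $\tau$ truncated to $[-1,1]$. Trajectories of $X$ solve $\mathcal S_{\mathcal D}$, so $\Phi_t(x)\in A$ exactly when $t\ge\tau(x)$. It follows that $A=\{u\le0\}$ and $u<0$ on $\operatorname{int}A$. Also $\|x\|_A\le u(x)_+\sup|X|$ when $u(x)<1$.

To see that $u$ is Lipschitz, we interpolate between trajectories as in [6]. Let $y\in A$, let $\hat y\ne y$, and put $s=2|y-\hat y|/\rho$. Consider the curve
$$t\mapsto\Phi_t(\hat y)+(1-t/s)(y-\hat y),\qquad0\le t\le s.$$
It starts at $y$, and its velocity differs from $f$ by at most $\frac32\rho+\operatorname{Lip}(f)|y-\hat y|$. For small $|y-\hat y|$ it solves $\mathcal S_{\mathcal D}$, so $\Phi_s(\hat y)\in A$.

If $u(x)<1$, apply this to $y=\Phi_{u(x)}(x)$ and $\hat y=\Phi_{u(x)}(\hat x)$. We obtain $u(\hat x)\le u(x)+C|x-\hat x|$ whenever $|x-\hat x|$ is below a fixed constant. The same bound is trivial if $u(x)=1$. Hence $u$ is Lipschitz.

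Let $u$ be differentiable at $x$, with $z=u(x)$ and $p=\nabla u(x)$. If $|z|=1$, then $p=0$ and $H(x,z,p)=0$.

If $|z|<1$, put $y=\Phi_z(x)\in A$. The identity $\tau\circ\Phi_t=\tau-t$ shows that $u$ is differentiable at $y$, with $u(y)=0$ and gradient $q=J(x,z)p$. It also gives $X(y)\cdot q=X(x)\cdot p=-1$. Since $u\le0$ along all solutions from $y$, we have $f(y)\cdot q+\sigma(q)\le0$. Therefore $0\le N_{b(x,z)}(q)\le1$, and
$$H(x,z,p)\le1-2+1-z^2\le0.\qquad∎$$

## Appendix B: Proof of Proposition 7

Mollify $u$ to obtain $\varphi$ with bounded first and second derivatives and $|\varphi-u|\le\eta/2$. Let $\mathcal F$ be the set of subsolutions $v$ with $|v-\varphi|\le\eta/2$. It contains $u$, and its members are $\Lambda$-Lipschitz. We use two standard consequences of convexity in $p$.

**(F1)** *If $v\in\mathcal F$, and a function differentiable at $x$ with gradient $p$ touches $v$ at $x$ from above or below, then $H(x,v(x),p)\le0$.*

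Indeed, $p$ belongs to the Clarke gradient of $v$ at $x$. That set is the convex hull of the limits of gradients taken outside any prescribed null set [16, Theorem 2.8.1].

**(F2)** *The supremum and infimum of any nonempty subfamily of $\mathcal F$ belong to $\mathcal F$.*

For a finite family, the value and gradient agree almost everywhere with those of some member. By equicontinuity, the general envelope is a locally uniform limit of finite ones. The gradients then converge weak-$*$ in $L^\infty$. By convexity, the inequality $\int H(x,v,\nabla v)\,dx\le0$ over each ball passes to the limit.

**Choice of the modulus.** For a large constant $K$, put
$$\omega(s)=\begin{cases}Ks^\alpha,&\alpha>0,\\ K\big(s+m^{-1}(Ks)\big),&\alpha=0,\end{cases}\qquad\psi(s)=\int_0^s\omega(t)\,dt.$$
Given any $C_1>0$, all sufficiently large $K$ satisfy
$$m\big((c\,\omega(s)-C_1s)_+\big)\ge C_1\big(s^{1+\alpha}+s\,\omega(s)\big)\qquad\text{whenever }\omega(s)\le2\Lambda.\tag{9}$$
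For $\alpha>0$, the restriction forces $s\le1$. The left side is then at least a fixed multiple of $K^{1+1/\alpha}s^{1+\alpha}$, and the right side is $C_1(1+K)s^{1+\alpha}$. For $\alpha=0$, the left side is at least $Ks$ and the right side is at most $C_1(1+2\Lambda)s$.

For $\lambda\in[0,1]$ and $h\in\mathbb R^n$, define
$$M_{\lambda,h}v(x)=(1-\lambda)\,v(x-\lambda h)+\lambda\,v\big(x+(1-\lambda)h\big),$$
$$v^+=\sup_{\lambda,h}\big[M_{\lambda,h}v-\theta\psi(|h|)\big],\qquad v^-=\inf_{\lambda,h}\big[M_{\lambda,h}v+\theta\psi(|h|)\big].$$
Always $v^-\le v\le v^+$. The identity $v^-=v$ expresses semiconvexity, and $v^+=v$ expresses semiconcavity. Since $|M_{\lambda,h}\varphi-\varphi|\le C\theta\min\{|h|,|h|^2\}$, we may also take $K$ so large that $\varphi^\pm=\varphi$.

**Claim 16.** *For large $K$, if $v\in\mathcal F$ then $v^+,v^-\in\mathcal F$.*

**Proof.** Both functions are $\Lambda$-Lipschitz. They stay within $\eta/2$ of $\varphi$, because the two operations are monotone, commute with adding constants, and fix $\varphi$. The supremum and infimum are attained, since $|M_{\lambda,h}v-v|\le2\Lambda\theta|h|$ and $\psi$ is superlinear.

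Let $v^+$ be differentiable at $x$, with gradient $p$. If $v^+(x)=v(x)$, then (F1) gives $H(x,v^+(x),p)\le0$. Otherwise a maximizer has $0<\lambda<1$ and $s=|h|>0$. Put $x_0=x-\lambda h$ and $x_1=x+(1-\lambda)h$. For all $y_0,y_1$,
$$(1-\lambda)v(y_0)+\lambda v(y_1)\le v^+\big((1-\lambda)y_0+\lambda y_1\big)+\theta\psi(|y_1-y_0|),$$
with equality at $(x_0,x_1)$.

Vary $y_0$ and $y_1$ separately. By (F1), $H(\xi_i,p_i)\le0$ for $i=0,1$, where
$$\xi_i=(x_i,v(x_i)),\qquad p_0=p-\lambda\,\omega(s)\frac hs,\qquad p_1=p+(1-\lambda)\,\omega(s)\frac hs.$$
Thus $\bar p=p$ and $t=\omega(s)\le2\Lambda$. Also $\ell\le(1+\Lambda)s$, and $\xi=(x,v^+(x))$ satisfies
$$|\xi-\bar\xi|=\theta\psi(s)\le\theta s\,\omega(s).$$
By (H2),
$$H(\xi,p)\le\theta\Big[C_1\big(s^{1+\alpha}+s\,\omega(s)\big)-m\big((c\,\omega(s)-C_1s)_+\big)\Big],$$
where $C_1$ does not depend on $K$ or $v$. By (9), the right side is nonpositive.

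The same argument applies to $v^-$. The touching is then from below, and $\omega(s)$ changes sign in the formulas for $p_0$ and $p_1$. ∎

**The two envelopes.** By (F2), $v_0=\inf\mathcal F$ belongs to $\mathcal F$. By Claim 16, so does $v_0^-\le v_0$. Hence $v_0^-=v_0$, and the class
$$\mathcal F'=\{v\in\mathcal F:v^-=v\}$$
is nonempty.

The condition $v^-=v$ says that $v\le M_{\lambda,h}v+\theta\psi(|h|)$ for all $\lambda,h$. It is preserved by translations, addition of constants, convex combinations and suprema. Thus $v=\sup\mathcal F'$ belongs to $\mathcal F'$. The function $v^+$ is obtained from $v$ by exactly these operations, and it lies in $\mathcal F$ by Claim 16. So $v^+\in\mathcal F'$, and maximality gives $v^+=v$. We conclude that
$$|M_{\lambda,h}v-v|\le\lambda(1-\lambda)\psi(|h|)\qquad\text{for all }\lambda,h.\tag{10}$$

Let $v$ be differentiable at $x$. Evaluate (10) at $x+\lambda h$, divide by $\lambda$, and let $\lambda\to0$. This gives
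$$|v(x+h)-v(x)-\nabla v(x)\cdot h|\le\psi(|h|).$$
Let $x,\hat x$ be two points of differentiability, with $s=|x-\hat x|$. For $|h|=s$, expand $v(\hat x+h)-v(\hat x)$ about each of them. We obtain
$$\big|(\nabla v(x)-\nabla v(\hat x))\cdot h\big|\le\psi(2s)+2\psi(s)\le4s\,\omega(2s).$$
Hence $|\nabla v(x)-\nabla v(\hat x)|\le4\omega(2|x-\hat x|)$ on a set of full measure. Since $v$ is Lipschitz, it is $C^1$ and this bound holds everywhere. Thus $v\in C^{1,\alpha}$. Finally, $v\in\mathcal F$ gives $|v-u|\le\eta$. ∎
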